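\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Permutation Scan Reproduces the Oracle P-value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the null distribution is unknown, a scan statistic is commonly calibrated by permutation. Arias-Castro, Castro, T\'anczos and Wang showed that, in a natural exponential family and for intervals much longer than $(\log N)^3$, this test has the same first-order detection boundary as an oracle that knows the null distribution. We show that the two tests return asymptotically the same P-value, uniformly over a nonparametric class of alternatives of every strength. The result holds for any class of intervals of lengths $o(N)$ and much larger than $\log N$, with or without a scale penalty, and the order $\log N$ cannot be lowered. It rests on a product formula for the permutation distribution of a maximum of arbitrary local statistics, whose error bound is free of the null distribution. The formula gives a necessary and sufficient condition for the permutation distribution to be consistent: the sample must contain no value that changes the exceedance probability by itself. For example, windows of length two suffice for normal data, while for a Pareto tail of index $\beta>2$ the critical length is $N^{2/\beta}/\log N$.
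\end{abstract}

\section{Introduction}

A scan statistic searches for a region of unusually large measurements by computing a standardized sum over each candidate region and keeping the largest. It is a routine tool in disease surveillance, imaging and genomics. Its null distribution depends on that of the measurements, which is seldom known, and a common remedy is to compare the scan of the data with scans of shuffled copies.

To fix ideas, suppose two analysts examine event counts in $N$ consecutive time bins with the same scan statistic. The first knows the distribution of the counts in a quiet period and simulates from it. The second shuffles the observed counts, anomalous ones included. Do they report the same P-value? If not, what in the data is responsible?

Existing theory mostly answers a coarser question, namely how strong a signal must be for the power to tend to one. \citet{W10} did so for the permutation scan on binary data. \citet{ACTW} treated all natural exponential families and found no loss to first order. \citet{WP} developed scale-dependent calibrations, including versions for exchangeable observations. For other randomization tests, consistency and minimax rates are studied by \citet{Dob} and \citet{KBW}. Statements of this kind do not compare the two tests at intermediate powers. Moreover, as \citet{WP} point out, they typically survive a shift of the critical value by a constant, whereas the null distribution of the scan concentrates on a scale that tends to zero.

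A finer comparison goes back to \citet{H52}, and proceeds by showing that the permutation and null distributions share a limit. \citet{HS} carried this out for a moving-sum statistic with a single bandwidth, under a moment condition and a growth condition on the bandwidth. We work without a limit law, since none is available for a general class of intervals. In this respect we are closer to \citet{MMB}, who compare the Westfall--Young procedure with an oracle. They assume independent blocks that the permutations preserve, while in our problem the permutations move observations between blocks.

\subsection{General setting}

We observe independent variables $X=(X_v:v\in\cV)$, where $\cV=\{1,\dots,N\}$ and $X_v\sim F_v$. Under the null hypothesis all $F_v$ equal $F_0$. Throughout, $Z=(Z_v)$ is an IID sample from $F_0$. Except in Theorems~\ref{thm:product} and~\ref{thm:criterion}, $F_0$ is a fixed distribution on the line with mean zero and variance one.

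Let $\bbS$ be a class of intervals of $\cV$, and fix $\kappa>0$ and $B<\infty$ with $\int e^{\kappa x}dF_0\le B$. We write $\cA_N$ for the set of laws of $X$ such that, for some $\cS\in\bbS$,
\begin{equation}\label{alt}
F_v=F_0\ \text{ for } v\notin\cS,\qquad F_v\succeq F_0\ \text{ and }\ \int e^{\kappa x}dF_v(x)\le B\ \text{ for } v\in\cS .
\end{equation}
Here $\succeq$ denotes stochastic dominance. The anomaly may occupy only part of $\cS$, and $\cA_N$ contains the null. The size of the signal is $M=\sum_v\E X_v\ge0$.

\subsection{Exponential models}

Let $\varphi(\theta)=\int e^{\theta x}dF_0$, assumed finite on some interval $[0,\theta_\star)$, and let $F_\theta$ have density $e^{\theta x}/\varphi(\theta)$ with respect to $F_0$. \citet{ACTW} take $F_v=F_{\theta_v}$ with $\theta_v\ge0$, and assume either that $F_0$ has compact support or that $\max_v\theta_v\le\tilde\theta<\theta_\star$. Both cases satisfy \eqref{alt}. In the second, one takes $\kappa<\theta_\star-\tilde\theta$ and $B=\varphi(\tilde\theta+\kappa)$.

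\subsection{Calibration by permutation}

Let $\pi$ be a uniform random permutation of $\cV$, independent of everything else, and let $x_\pi=(x_{\pi(v)})$. The permutation and oracle P-values of a statistic $T$ are
\[
\fP(x)=\P\big(T(x_\pi)\ge T(x)\big),\qquad \fP_0(x)=\P\big(T(Z)\ge T(x)\big).
\]
Theorem~1 of \citet{ACTW} concerns an exponential model and intervals whose lengths are $o(N)$ and much larger than $(\log N)^3$. It says that $\fP(X)\to0$ once the signal exceeds $\sqrt{2\log(N)/|\cS|}$ per observation by a fixed factor.

\medskip\noindent{\bf Contribution 1:} {\em We prove that $\fP(X)-\fP_0(X)\to0$ uniformly over $\cA_N$, whatever the strength of the signal, for lengths that are $o(N)$ and much larger than $\log N$ (Theorem~\ref{thm:main}). The order $\log N$ is sharp (Example~\ref{ex:log}).}

\subsection{Local statistics}

Much of the argument does not depend on the scan being built from sums. It applies to the maximum of any statistics computed on short intervals.

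\medskip\noindent{\bf Contribution 2:} {\em For such statistics and any null distribution, we give a product formula for the permutation distribution (Theorem~\ref{thm:product}), and a necessary and sufficient condition for its consistency (Theorem~\ref{thm:criterion}).}

\subsection{Content and notation}

Section~\ref{sec:known} recalls two benchmarks. Section~\ref{sec:perm} contains the main theorem and Section~\ref{sec:local} the general theory. Section~\ref{sec:disc} discusses limitations, and the proofs are in Section~\ref{sec:proofs}.

We write $L=\log N$ and $S_I(x)=\sum_{v\in I}x_v$. The mean and standard deviation (with divisor $N$) of the entries of $x$ are $\bar x$ and $\sigma_x$. The vector $Z^{v,x}$ is $Z$ with its $v$th entry replaced by the value $x$. The symbol $\|\cdot\|$ is the $L^2$ norm under $F_0$ or its powers, and $C$ is a constant that may change from line to line. Limits are taken as $N\to\infty$, and ``w.h.p.'' means with probability tending to one.

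\section{When the null distribution is known}\label{sec:known}

In this section and the next, the class $\bbS$ and a penalty $\pen:\bbS\to\mathbb R$ may depend on $N$ in any way, subject to
\begin{equation}\label{class}
k\le|I|\le K\ \text{ and }\ 0\le\pen(I)\le L\ \text{ for all } I\in\bbS,\qquad k/L\to\infty,\qquad K/N\to0 .
\end{equation}
With the null mean and variance known, one would use
\[
T_0(x)=\max_{I\in\bbS}\Big\{\frac{S_I(x)}{\sqrt{|I|}}-\pen(I)\Big\}.
\]
Its detection boundary is governed by the sequences $t_N$ for which
\begin{equation}\label{tN}
\P(T_0(Z)>t_N)\to0 .
\end{equation}

\medskip\noindent{\em The scan over a net.} Let $\pen=0$ and $|\bbS|\le N^{1+o(1)}$, as for the approximating net in \citet[Lemma~1]{ACTW}. By dominated convergence,
\begin{equation}\label{mgf}
\log\varphi(\theta)=(1+o(1))\,\theta^2/2\qquad\text{as }\theta\downarrow0 .
\end{equation}
Since $k/L\to\infty$, Chernoff's bound and a union bound give \eqref{tN} with $t_N=\tau\sqrt{2L}$, for any fixed $\tau>1$.

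\medskip\noindent{\em The penalized scan.} Let $F_0$ be normal and $\pen(I)=\sqrt{2\log(eN/|I|)}$. By \citet[Theorem~2.1]{DS}, $T_0(Z)$ is bounded above in probability. Hence \eqref{tN} holds for any $t_N\to\infty$.

\section{Calibration by permutation}\label{sec:perm}

When $F_0$ is unknown we standardize the data before scanning:
\begin{equation}\label{T}
T(x)=T_0(\tilde x),\qquad \tilde x_v=(x_v-\bar x)/\sigma_x ,
\end{equation}
with $\tilde x=0$ if $\sigma_x=0$. If $\pen=0$, the division by $\sigma_x$ has no effect on $\fP$. With $\bbS$ their approximating net, the test is then exactly that of \citet{ACTW}.

\begin{thm}\label{thm:main}
Assume that all moments of $F_0$ are finite and that \eqref{class} holds, and let $T$ be given by \eqref{T}. The test that rejects when $\fP(X)\le\alpha$ has level at most $\alpha$, and
\[
\sup_{\cA_N}\ \E\,\big|\fP(X)-\fP_0(X)\big|\ \longrightarrow\ 0 .
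\]
\end{thm}

Thus the two analysts of the introduction agree. If $\eps_N^2$ denotes the supremum, Markov's inequality gives, for every law in $\cA_N$ and every $\alpha$,
\[
\P(\fP_0(X)\le\alpha-\eps_N)-\eps_N\ \le\ \P(\fP(X)\le\alpha)\ \le\ \P(\fP_0(X)\le\alpha+\eps_N)+\eps_N .
\]
This compares the whole power functions, including the range where the power lies strictly between $\alpha$ and one. In particular, detection boundaries carry over.

\begin{cor}\label{cor:power}
In the setting of Theorem~\ref{thm:main}, let $t_N\in[0,L]$ satisfy \eqref{tN}. Under any sequence of alternatives \eqref{alt} with
\[
\Big(1-\frac{|\cS|}N\Big)\frac{M}{\sqrt{|\cS|}}-\pen(\cS)-t_N\to\infty ,
\]
we have $\fP(X)\to0$ in probability.
\end{cor}

For the scan over a net, the condition holds when $M/|\cS|\ge\tau\sqrt{2L/|\cS|}$ with $\tau>1$ fixed. This is the boundary of \citet{ACTW}, with $\log N$ in place of $(\log N)^3$ and without an exponential model. For the penalized scan on normal data, it holds when $M/\sqrt{|\cS|}-\sqrt{2\log(N/|\cS|)}\to\infty$, however slowly.

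\begin{rem}
In the arXiv version of \citet{ACTW}, the signal is measured by the average of the $\theta_v$ over $\cS$, whereas we average the means. For a common $\theta_v$ near the boundary the two agree to first order. For unequal $\theta_v$ the change is necessary. If $F_0$ is uniform on $\{-1,1\}$, one very large $\theta_v$ makes the average as large as we like, yet the likelihood ratio is at most $2$, so no level-$\alpha$ test has power above $2\alpha$.
\end{rem}

The condition $k/L\to\infty$ cannot be relaxed to $k\ge cL$, for any constant $c$.

\begin{ex}\label{ex:log}
Let $F_0$ be normal, $N=K^2$, $k=\lceil cL\rceil$ and $\pen=0$, and let $\bbS$ contain all intervals with lengths in $[k,K]$. Split $\cV$ into $K$ intervals of length $K$. In one of them, add $RL$ to each observation independently with probability $1/K$, where $R=4\sqrt c$. Then \eqref{alt} holds with $\kappa=1/(2R)$ and $B=2e^{\kappa^2/2}$.

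With probability tending to $1/e$, exactly one observation is raised. On that event $T(X)\ge(4-o_P(1))\sqrt L$, while $T(Z)\le3\sqrt L$ w.h.p., so $\fP_0(X)\to0$. However, if the interval is chosen uniformly at random, then given that event $X$ is exchangeable, and $\fP(X)$ has conditional mean at least $1/2$. Hence the supremum in Theorem~\ref{thm:main} is at least $1/(2e)-o(1)$.
\end{ex}

The proof of Theorem~\ref{thm:main} has two parts. Under the null, the permutation distribution of $T_0$ is consistent, by the criterion of the next section. Under an alternative with $M\le N^{0.51}$, shuffling dilutes the signal so much that it rarely changes whether a threshold is crossed, and the same is true of the standardization. This requires an anti-concentration bound that is valid for lattice distributions and arbitrary thresholds. For larger $M$, both P-values tend to zero.

\section{Scanning with arbitrary local statistics}\label{sec:local}

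In the next two theorems the observations take values in any measurable space, and $F_0$ is arbitrary and may depend on $N$. An event $A$ is {\em $K$-local}, where $K\le N$, if it is a union of events $A_I$ indexed by intervals $I$ of length at most $K$, with $A_I$ depending only on $(x_v:v\in I)$. A statistic is $K$-local if it is a maximum of real functions of this kind. Its exceedance events are then $K$-local. For such an event define
\[
q=\P(Z\notin A),\qquad G(z)=\P(z_\pi\notin A),\qquad u(x)=\frac1N\sum_{v\in\cV}\P(Z^{v,x}\notin A)-q .
\]
The oracle computes $q$ and the permutation test computes $G(Z)$. The function $u$ measures the effect of planting the value $x$ at a random site, and $\E u(Z_1)=0$.

\begin{thm}\label{thm:product}
For each $\eps>0$ there is a constant $C_\eps$, depending on nothing else, such that for every $F_0$ and every $K$-local event with $q\ge\eps$,
\[
\Big\|\,G(Z)-q\prod_{v\in\cV}\Big(1+\frac{u(Z_v)}q\Big)\Big\|\le C_\eps\Big(\frac KN\Big)^{1/4}.
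\]
\end{thm}

In words, the permutation probability is the oracle probability times one correction factor per observation. The formula says that a null sample, conditioned on having no exceedance and then shuffled, is close to an IID sample. \citet{HN} compare shuffled and IID samples when the original coordinates are independent. We use a Hoeffding decomposition, as they do, but here the coordinates are dependent before shuffling and the distance tends to zero.

For a statistic $T$, let $D(x)=\sup_t|\P(T(x_\pi)\ge t)-\P(T(Z)\ge t)|$, so that $|\fP-\fP_0|\le D$.

\begin{thm}\label{thm:criterion}
Suppose that $K/N\to0$.
\begin{itemize}
\item[(i)] For any sequence of $K$-local events, $G(Z)-q\to0$ in probability if and only if
\begin{equation}\label{crit}
N\,\P(|u(Z_1)|>\eta)\to0\qquad\text{for every }\eta>0 .
\end{equation}
\item[(ii)] For any sequence of $K$-local statistics, $D(Z)\to0$ in probability if and only if \eqref{crit} holds for $A=\{T\ge t_N\}$, for every sequence $t_N$.
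\item[(iii)] In that case $D(X)\to0$ in probability under any alternatives with $\sum_v\chi^2(F_v\|F_0)^{1/2}=O(\sqrt N)$.
\end{itemize}
\end{thm}

So the permutation distribution fails to be consistent for one reason only: the sample may contain a value that matters by itself. Such values resemble the ``boosters'' of Bourgain's appendix to \citet{Fri}, although we do not use that result. The criterion gives exact answers outside the range of Theorem~\ref{thm:main}.

\begin{prp}\label{prp:single}
Let $T$ be the maximum of $S_I$ over all intervals of length $k=o(N)$.
\begin{itemize}
\item[(i)] If $F_0$ is normal, then $D(Z)\to0$ in probability whenever $k\ge2$.
\item[(ii)] If $1-F_0(x)\sim cx^{-\beta}$ as $x\to\infty$, with $c>0$ and $\beta>2$, then $D(Z)\to0$ in probability if and only if $k\log N/N^{2/\beta}\to\infty$.
\end{itemize}
\end{prp}

\section{Discussion}\label{sec:disc}

We have compared two calibrations of the same statistic. Whether that statistic is a good choice for a given alternative is a separate question. Theorem~\ref{thm:main} is asymptotic, and we have not studied its accuracy at realistic sample sizes.

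\medskip\noindent{\em Fixed levels.} The power comparison allows a vanishing change $\eps_N$ in the level. Removing it would require knowing that $\fP_0(X)$ does not concentrate at $\alpha$, which we have not proved for general classes and penalties.

\medskip\noindent{\em Random permutations.} Estimating $\fP$ from $n$ random permutations adds an error with mean $O(n^{-1/2})$. Theorem~\ref{thm:main} therefore persists for any $n\to\infty$.

\medskip\noindent{\em Rates.} The exponent $1/4$ in Theorem~\ref{thm:product} comes from cutting $\cV$ into independent blocks, and we do not claim that it is optimal.

\section{Proofs}\label{sec:proofs}

The proof of Theorem~\ref{thm:main} uses Theorem~\ref{thm:criterion}, which is proved independently of it. Auxiliary lemmas are proved in Section~\ref{sec:additional}.

\subsection{Proof of Theorem~\ref{thm:main}}

The statement on the level follows from exchangeability. For the rest, it suffices to consider an arbitrary sequence of laws in $\cA_N$. Passing to subsequences, we may assume that $M\le N^{0.51}$ for all $N$, or that $M>N^{0.51}$ for all $N$.

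By the quantile coupling, write $X=Z+\Delta$, where the pairs $(Z_v,\Delta_v)$ are independent and $\Delta_v\ge0$. Then $\sum_v\E\Delta_v=M$. Since $X_v\ge Z_v$ and $\E e^{\kappa X_v}\le B$, each moment of $X_v$ is bounded uniformly in $v$ and $N$. With $C_1=2/\kappa$, union bounds show that w.h.p.
\begin{equation}\label{max}
\max_vX_v\le C_1L,\qquad \max_v\,(|Z_v|\vee|X_v|)\le N^{0.01}.
\end{equation}

We use the following inequality, a consequence of \citet[Theorem~4]{H63}; see \citet[Lemma~2]{ACTW}.

\begin{lem}[Bernstein's inequality without replacement]\label{lem:bern}
Draw $\ell$ values without replacement from a finite population with mean $\mu$, variance at most $\sigma^2$ and maximum at most $\mu+b$. For $t>0$, their sum is at least $\ell\mu+t$ with probability at most $\exp\{-t^2/(2\ell\sigma^2+2bt/3)\}$.
\end{lem}

For real thresholds $c=(c_I:I\in\bbS)$, define
\[
A(c)=\bigcup_{I\in\bbS}\{x:S_I(x)>c_I\},\qquad \delta(\ell)=(\ell/L)^{1/4}+\ell^{3/4}N^{-1/4},\qquad \partial(c)=A(c-\delta)\setminus A(c+\delta),
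\]
where $c\pm\delta$ has entries $c_I\pm\delta(|I|)$. Call an interval {\em short} if its length is at most $N^{0.1}$, and {\em long} otherwise.

\begin{lem}[Anti-concentration]\label{lem:anti}
We have $\sup_c\P(Z\in\partial(c))\to0$.
\end{lem}

\begin{lem}\label{lem:short}
Fix $\eps>0$ and suppose that $\P(Z\notin A(c))\ge\eps$. There are $\theta_I\in[0,3\sqrt{L/k}]$ such that the numbers $b_I=e^{-\theta_Ic_I}\varphi(\theta_I)^{|I|}$ satisfy $\sum_{I\ \rm short}b_I\le N^{0.2+o(1)}$.
\end{lem}

Note that $\max_I\theta_I\to0$, so that $e^{\theta_IC_1L}=N^{o(1)}$ uniformly in $I$. We also use a deterministic fact.

\begin{itemize}
\item[$(\star)$] Let $z\notin\partial(c)$. Suppose each $I\in\bbS$ satisfies either $|S_I(z')-S_I(z)|\le\delta(|I|)$ or $S_I(z)\vee S_I(z')\le c_I$. Then $z\in A(c)$ if and only if $z'\in A(c)$.
\end{itemize}
Indeed, if $z\in A(c)$ then $z\in A(c+\delta)$, and an interval witnessing this is of the first kind, so $z'\in A(c)$. Conversely, an interval witnessing $z'\in A(c)$ is of the first kind, so $z\in A(c-\delta)$ and hence $z\in A(c+\delta)\subset A(c)$.

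In Steps 1 and 2, $c$ is any sequence of thresholds with $q=\P(Z\notin A(c))\ge\eps$.

\medskip\noindent{\em Step 1: The null hypothesis.}
We check \eqref{crit} for $A(c)$. Let $x\in[-N^{0.01},C_1L]$, and apply $(\star)$ to $Z$ and $Z^{v,x}$. If $|Z_v|\le N^{0.01}$, the sum over a long interval changes by at most $2N^{0.01}\le\delta(|I|)$. Short intervals that avoid $v$ are unchanged. For a short $I\ni v$, Chernoff's bound and $\varphi\ge1$ show that each of $S_I(Z)$ and $S_I(Z^{v,x})$ exceeds $c_I$ with probability at most $N^{o(1)}b_I$. Averaging over $v$, we get
\[
|u(x)|\le\P(|Z_1|>N^{0.01})+\P(Z\in\partial(c))+\frac{N^{o(1)}}N\sum_{I\ \rm short}|I|\,b_I\ \longrightarrow\ 0 ,
\]
uniformly in $x$. Since $N\,\P(Z_1\notin[-N^{0.01},C_1L])\to0$, condition \eqref{crit} holds. By Theorem~\ref{thm:criterion}(i),
\begin{equation}\label{null}
\P(Z_\pi\notin A(c)\mid Z)-q\to0\quad\text{in } L^1 .
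\end{equation}

\medskip\noindent{\em Step 2: Shuffling a signal with $M\le N^{0.51}$.}
We show that
\begin{equation}\label{agree}
\P\big(\one\{\tilde X_\pi\in A(c)\}\ne\one\{Z_\pi\in A(c)\}\big)\to0 .
\end{equation}
By Markov's inequality, $\bar\Delta\le N^{-0.48}$ w.h.p. Combined with \eqref{max}, this shows that the averages of $|X_v^2-Z_v^2|$ and of $\Delta_v^2$ are at most $2N^{-0.47}$. Hence, w.h.p.,
\begin{equation}\label{sigma}
|\bar X|\le2N^{-0.48},\qquad |\sigma_X-1|\le CN^{-0.47}.
\end{equation}
With $R_I=S_I(\Delta_\pi)-|I|\bar\Delta$, we have
\[
\sigma_X\,S_I(\tilde X_\pi)=S_I(Z_\pi)-|I|\bar Z+R_I .
\]
The Marcinkiewicz--Zygmund inequality gives $\E|S_I(Z)|^{30}\le C|I|^{15}$. So w.h.p.\ $|S_I(Z_\pi)|\le N^{0.1}\sqrt{|I|}$ for all $I$, and then $|\sigma_X-1|\,|S_I(Z_\pi)|=o(\delta(|I|))$ uniformly. Moreover,
\[
\max_{I\in\bbS}\frac{|I|\,|\bar Z|}{\delta(|I|)}\le(K/N)^{1/4}\sqrt N\,|\bar Z|=o_P(1).
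\]
Consequently, w.h.p., the first alternative in $(\star)$, with $z=Z_\pi$ and $z'=\tilde X_\pi$, holds for every $I$ with $|R_I|\le\delta(|I|)/2$.

We apply Lemma~\ref{lem:bern} to $\pm\Delta$, given the data, and take a union bound. This shows that w.h.p., for all $I$,
\[
|R_I|\le C\big(N^{-0.235}\sqrt{|I|L}+N^{0.01}L\big).
\]
For long $I$ this is $o(\delta(|I|))$, because $\delta(|I|)\ge N^{-0.225}\sqrt{|I|}+N^{0.025}L^{-1/4}$. For short $I$ with $S_I(\Delta_\pi)\le1$, we have $|R_I|\le1=o(\delta(|I|))$, because $k/L\to\infty$.

It remains to treat short intervals with $S_I(\Delta_\pi)>1$. Fix a short $I$, and put $\ell=|I|$ and $\theta=\theta_I$. Let $m_v=\E[e^{\theta X_v};X_v\le C_1L]$. On $\{X_v\le C_1L\}$ we have $e^{\theta X_v}\le e^{\theta Z_v}+\theta\Delta_ve^{\theta C_1L}$. The average $\bar m$ of the $m_v$ therefore satisfies $\bar m\le\varphi(\theta)+N^{-0.49+o(1)}$, which gives $\bar m^{\ell-1}\le2\varphi(\theta)^\ell$. Also $N(N-1)\cdots(N-\ell+1)\ge N^\ell/2$. By Markov's inequality and independence given $\pi$,
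\begin{align*}
&\P\big(S_I(\Delta_\pi)>1,\ S_I(X_\pi)>c_I-1,\ \max_vX_v\le C_1L\big)\\
&\qquad\le e^{\theta(1-c_I)}\,\E\Big[S_I(\Delta_\pi)\prod_{v\in I}e^{\theta X_{\pi(v)}}\one\{X_{\pi(v)}\le C_1L\}\Big]\\
&\qquad\le e^{\theta(1-c_I)}e^{\theta C_1L}\,\frac{2\ell}{N^\ell}\sum_{v_1,\dots,v_\ell\ \rm distinct}(\E\Delta_{v_1})\,m_{v_2}\cdots m_{v_\ell}
\ \le\ N^{o(1)}\,\ell\,\frac MN\,b_I .
\end{align*}
By Lemma~\ref{lem:short}, the sum over short $I$ is at most $N^{0.1-0.49+0.2+o(1)}\to0$. So w.h.p.\ every short $I$ with $S_I(\Delta_\pi)>1$ has $S_I(Z_\pi)\le S_I(X_\pi)\le c_I-1$. By \eqref{max} and \eqref{sigma}, $|S_I(\tilde X_\pi)-S_I(X_\pi)|\le CN^{-0.36}$ for short $I$. These intervals thus satisfy the second alternative in $(\star)$. As $Z_\pi$ has the law of $Z$, Lemma~\ref{lem:anti} now yields \eqref{agree}.

\medskip\noindent{\em Step 3: Conclusion when $M\le N^{0.51}$.}
Let $H(t)=\P(T_0(Z)\le t)$ and $\hat H(t)=\P(T(X_\pi)\le t\mid X)$. With $c_I=\sqrt{|I|}\,(t+\pen(I))$ we have $A(c)=\{T_0>t\}$. Standardizing commutes with permuting, so \eqref{null} and \eqref{agree} give $\hat H(t)-H(t)\to0$ in $L^1$ along any sequence of $t$ with $H(t)\ge\eps$.

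Since $\{T_0=t\}\subset\partial(c)$, the largest atom of $H$ tends to zero. Fix an integer $J$, and let $t_i$ be the $i/J$ quantile of $H$ for $1\le i<J$. Then $H(t_i)=i/J+o(1)$, and monotonicity gives $\sup_t|\hat H(t)-H(t)|\le1/J+o_P(1)$. As $J$ is arbitrary, this supremum tends to zero in $L^1$. Applying this to $X=Z$ and taking expectations, we obtain
\begin{equation}\label{laws}
\sup_t|\P(T(Z)\le t)-H(t)|\to0 .
\end{equation}
The two bounds together give $\E D(X)\to0$, and so $\E|\fP(X)-\fP_0(X)|\to0$.

\medskip\noindent{\em Step 4: The case $M>N^{0.51}$.}
The moments are bounded and $K/N\to0$, so $\bar X\to0$ and $\sigma_X\to1$ in probability. By Chebyshev's inequality,
\begin{equation}\label{signal}
\frac{S_\cS(X)-|\cS|\bar X}{\sqrt{|\cS|}}=\Big(1-\frac{|\cS|}N\Big)\frac M{\sqrt{|\cS|}}+O_P(1).
\end{equation}
Hence $T(X)\ge y:=N^{0.01}/4$ w.h.p. The entries of $\tilde X$ have mean zero, variance one and, w.h.p., maximum at most $2C_1L$. Since $\pen\ge0$, Lemma~\ref{lem:bern} gives, w.h.p.,
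\[
\P(T(X_\pi)\ge y\mid X)\le N^2\exp\{-y^2/(2+2C_1Ly)\}\to0 .
\]
The same bound with $Z$ in place of $X$ shows that $\P(T(Z)\ge y)\to0$. Both P-values therefore tend to zero in probability, and in $L^1$. \qed

\subsection{Proof of Corollary~\ref{cor:power}}

The case $M>N^{0.51}$ is Step 4 above. Otherwise, \eqref{sigma} and \eqref{signal} hold. Since $0\le t_N+\pen(\cS)\le2L$, they give $T(X)>t_N$ w.h.p. By \eqref{tN} and \eqref{laws}, $\P(T(Z)>t_N)\to0$. Thus $\fP_0(X)\to0$ in probability, and Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Theorem~\ref{thm:product}}

A function $f\in L^2(F_0^N)$ has an orthogonal decomposition $f=\sum_{U\subset\cV}f_U$, where $f_U$ depends only on $x_U=(x_v:v\in U)$ and has mean zero in each of these variables \citep{H48}. Define the {\em $r$th kernel} $f^{[r]}$ as the sum, over $|U|=r$, of the symmetrizations of the $f_U$, each viewed as a function of $r$ arguments. Let $\Sym f(x)=\E f(x_\pi)$. Then $\Sym f=\sum_U\binom N{|U|}^{-1}f^{[|U|]}(x_U)$, and the terms are orthogonal, so
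\begin{equation}\label{kernel}
\|\Sym f\|^2=\sum_{r=0}^N\|f^{[r]}\|^2\Big/\binom Nr .
\end{equation}
If $f$ depends on at most $s$ coordinates and $f_U=0$ for $|U|<r$, then
\begin{equation}\label{contract}
\|\Sym f\|^2\le(s/N)^r\|f\|^2 .
\end{equation}
This is trivial for $s\ge N$. For $s<N$ it follows from \eqref{kernel}, since $\|f^{[i]}\|^2\le\binom si\sum_{|U|=i}\|f_U\|^2$ and $\binom si/\binom Ni\le(s/N)^i$.

The main step concerns independent blocks.

\begin{lem}[Shuffling independent blocks]\label{lem:shuffle}
Partition $\cV$ into blocks $V_1,\dots,V_n$ of size at most $m\le N$, with $nm\le3N$. Let $\phi_j$ be a mean-zero function of $x_{V_j}$, with $\sum_j\|\phi_j\|^2\le w$. For $v\in V_j$ let $h_v$ be the component of $\phi_j$ on $\{v\}$, and put $h=\frac1N\sum_vh_v$, a function of one argument. Then
\[
\Big\|\Sym\prod_j(1+\phi_j)-\prod_v(1+h(x_v))\Big\|\le C(w)\sqrt{m/N},
\]
where $C(w)$ depends only on $w$.
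\end{lem}

\begin{proof}
Let $\psi_j=\sum_{v\in V_j}h_v(x_v)$. For a set $J$ of $r\ge1$ blocks, $\prod_{j\in J}\psi_j$ is the sum of the components of order $r$ of $\prod_{j\in J}\phi_j$, and there are none of lower order. The difference of the two products thus has only components of order at least $r+1$. It depends on at most $rm$ coordinates and has norm at most $\prod_{j\in J}\|\phi_j\|$. Using \eqref{contract} and $\sum_j\|\phi_j\|\le\sqrt{nw}$, we get
\[
\Big\|\Sym\prod_j(1+\phi_j)-\Sym\prod_j(1+\psi_j)\Big\|\le\sum_{r\ge1}\Big(\frac{rm}N\Big)^{\frac{r+1}2}\frac{(nw)^{r/2}}{r!}\le\sqrt{\frac mN}\,\sum_{r\ge1}\frac{\sqrt r\,(3rw)^{r/2}}{r!}.
\]

Next let $g_j=\sum_{v\in V_j}h_v$, a function of one argument. Then $\sum_jg_j=Nh$ and $\|g_j\|^2\le m\|\phi_j\|^2$, so that
\begin{equation}\label{g}
\sum_j\|g_j\|^2\le mw,\qquad \sum_j\|g_j\|\le\sqrt{3Nw}.
\end{equation}
The $r$th kernel of $\prod_j(1+\psi_j)$ is $\frac1{r!}\sum g_{j_1}\otimes\dots\otimes g_{j_r}$, summed over tuples of distinct indices. Including the tuples with a repeated index turns this into $(Nh)^{\otimes r}/r!$. By \eqref{g}, for $r\ge2$ this changes it in norm by at most
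\[
\frac1{r!}\binom r2\,mw\,(3Nw)^{(r-2)/2}.
\]
The $r$th kernel of $\prod_v(1+h(x_v))$ has the same form, with $N$ copies of $h$ in place of the $g_j$. These also sum to $Nh$, and they satisfy \eqref{g} because $N\|h\|^2\le\sum_v\|h_v\|^2\le w$. So the two kernels coincide for $r\le1$, and otherwise differ by at most twice the last display. By \eqref{kernel} and $\binom Nr\ge(N/r)^r$,
\[
\Big\|\Sym\prod_j(1+\psi_j)-\prod_v(1+h(x_v))\Big\|\le\frac mN\sum_{r\ge2}\frac{r^2(3rw)^{r/2}}{r!}.
\]
Both series converge, since $r!\ge(r/e)^r$.
\end{proof}

We now reduce the theorem to the lemma. Put $\gamma=(K/N)^{1/4}$ and $m=\lceil\sqrt{KN}\rceil$. Cut $\cV$ after every site congruent to $s$ modulo $m$. This produces $n$ blocks of size at most $m$, with $nm\le3N$. Let $A'\subset A$ be the union of those $A_I$ for which $I$ lies within a block. Every point of $A$ lies in some $A_I$, and for uniform $s$ that interval is cut with probability at most $K/m\le\gamma^2$. We may therefore fix $s$ so that $\P(Z\in A\setminus A')\le\gamma^2$.

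Let $f$ and $f'$ be the indicators of the complements of $A$ and $A'$, and define $q',G',u'$ from $A'$. The first kernels of $f$ and $f'$ are $Nu$ and $Nu'$. Since $\|f-f'\|\le\gamma$, \eqref{kernel} gives
\begin{equation}\label{close}
0\le q'-q\le\gamma,\qquad\|G-G'\|\le\gamma,\qquad\sqrt N\|u-u'\|\le\gamma,\qquad\sqrt N\,(\|u\|\vee\|u'\|)\le1 .
\end{equation}
Now $f'=\prod_jf_j$, where $f_j$ is an indicator depending on block $j$. Set $\phi_j=f_j/\E f_j-1$. Then $f'=q'\prod_j(1+\phi_j)$ and
\[
\sum_j\|\phi_j\|^2\le\prod_j(1+\|\phi_j\|^2)=1/q'\le1/\eps .
\]
The function $h$ of Lemma~\ref{lem:shuffle} is $h':=u'/q'$. Hence $\|G'-q'\prod_v(1+h'(Z_v))\|\le C_\eps\gamma$.

Finally, let $h''=u/q$. By \eqref{close}, both $\|h'\|$ and $\|h''\|$ are at most $1/(\eps\sqrt N)$, and $\sqrt N\|h'-h''\|\le2\gamma/\eps^2$. Therefore
\[
\Big\|\prod_v(1+h'(Z_v))-\prod_v(1+h''(Z_v))\Big\|^2=\sum_{r=1}^N\binom Nr\|h'^{\otimes r}-h''^{\otimes r}\|^2\le N\|h'-h''\|^2\sum_{r\ge1}\frac{r^2\eps^{-2(r-1)}}{r!},
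\]
which is at most $C_\eps\gamma^2$. Each product has squared norm at most $e^{1/\eps^2}$, so replacing $q'$ by $q$ costs at most $C_\eps\gamma$ as well. The triangle inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:criterion}}

We need a bound on the correlation between a local event and a linear statistic.

\begin{lem}\label{lem:pivot}
Let $A$ be $K$-local, let $\xi=(\xi_v)$ be IID, and let $g(\xi_1)$ be integrable with mean zero. Split $\cV$ into consecutive blocks $V_j$ of length $K$, the last possibly shorter, and put $Y_j=\sum_{v\in V_j}g(\xi_v)$. Then
\[
\Big|\E\Big[\one_A(\xi)\sum_vg(\xi_v)\Big]\Big|\le2\,\E\max_j|Y_j| .
\]
\end{lem}

\begin{proof}
Let $A_j$ be the union of the $A_I$ with $I\cap V_j=\emptyset$. It is independent of $Y_j$, so $\E[\one_AY_j]=\E[\one_{A\setminus A_j}Y_j]$. A point of $A$ lies in some $A_I$, and $I$ meets at most two blocks. Hence $\sum_j\one_{A\setminus A_j}\le2$.
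\end{proof}

\noindent{\em Part (i).} Let $W=N\|u\|^2$. By \eqref{kernel},
\begin{equation}\label{W}
W\le\Var G(Z)\le q(1-q).
\end{equation}
If $G(Z)-q\to0$ in probability, then $W\to0$, and \eqref{crit} follows from Chebyshev's inequality.

Conversely, assume \eqref{crit}. Let $g$ be $u\one\{|u|\le\eta\}$ minus its mean. Then $|g|\le2\eta$ and $\|g\|^2\le1/N$. By the definition of $u$,
\[
-\E\Big[\one_A(Z)\sum_vg(Z_v)\Big]=N\,\E[u(Z_1)g(Z_1)]=N\,\E[u(Z_1)^2;|u(Z_1)|\le\eta].
\]
In the notation of Lemma~\ref{lem:pivot},
\[
\sum_j\E Y_j^4\le N\,\E g(Z_1)^4+3KN\|g\|^4\le4\eta^2+3K/N .
\]
Since $|u|\le1$, that lemma gives
\[
W\le2(4\eta^2+3K/N)^{1/4}+N\,\P(|u(Z_1)|>\eta).
\]
Letting $N\to\infty$ and then $\eta\to0$ shows that $W\to0$. Along a subsequence with $q\to0$, \eqref{W} gives the conclusion. Along one with $q\ge\eps$, it follows from Theorem~\ref{thm:product}, because the product there has mean $q$ and variance at most $q^2(e^{W/q^2}-1)\to0$.

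\medskip\noindent{\em Part (ii).} Necessity is immediate from (i). For sufficiency, (i) gives $\E|G(Z)-q|\to0$ uniformly in $t$ for the events $\{T\ge t\}$. Taking limits from the right gives the same for $\{T>t\}$. Apply both statements at the $i/J$ quantiles of $T(Z)$, for $1\le i<J$. Monotonicity yields $D(Z)\le1/J+o_P(1)$, and $J$ is arbitrary.

\medskip\noindent{\em Part (iii).} Let $a_v=dF_v/dF_0-1$, so that $\sum_v\|a_v\|\le C\sqrt N$. The density of $X_\pi$ with respect to $F_0^N$ is $\Sym\prod_v(1+a_v(x_v))$. Its $r$th kernel has norm at most $(C\sqrt N)^r/r!$. By \eqref{kernel}, its squared norm is at most $1+\sum_{r\ge1}(C^2r)^r/(r!)^2<\infty$. Since $D(X)=D(X_\pi)$, the Cauchy--Schwarz inequality gives $\E D(X)=O(\|D(Z)\|)\to0$. \qed

\subsection{Proof of Proposition~\ref{prp:single}}

To prove consistency we check \eqref{crit} for $A=\{T\ge t\}$, where $t=t_N$. By \eqref{W} we may assume $q\ge\eps$. Considering $\lfloor N/k\rfloor$ disjoint windows, we find that a window sum $S$ satisfies
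\begin{equation}\label{window}
\P(S\ge t)\le Ck/N .
\end{equation}
It suffices to find $x_N$ with $N\,\P(Z_1>x_N)\to0$ and $(t-x_N)/\sqrt k\to\infty$. Indeed, by Kolmogorov's inequality, the maximum of $S_{I\setminus\{v\}}(Z)$ over windows $I\ni v$ is $O_P(\sqrt k)$, uniformly in $v$. So for $x\le x_N$, w.h.p.\ no window containing $v$ reaches $t$ in either $Z$ or $Z^{v,x}$. This gives $\sup_{x\le x_N}|u(x)|\to0$, and hence \eqref{crit}.

\medskip\noindent{\em Part (i).} By \eqref{window}, $t\ge(1-o(1))\sqrt{2k\log(N/k)}$. Take $x_N=\sqrt{2L}$. Since $k\log(N/k)\ge2\log(N/2)$ for $2\le k\le N/e$, we have $x_N\le(2^{-1/2}+o(1))\,t$. Also $t/\sqrt k\to\infty$, so $x_N$ has the required properties.

\medskip\noindent{\em Part (ii).} Let $b=N^{1/\beta}$, and suppose first that $kL/b^2\to\infty$. Then $k/L\to\infty$ and $k\log(N/k)/b^2\to\infty$. Lemma~\ref{lem:md} below, with $\lambda=y^2=\log(N/k)$, gives $\P(S>y\sqrt k)\ge(k/N)^{1/2+o(1)}$. By \eqref{window}, $t\ge\sqrt{k\log(N/k)}$ eventually, and $x_N=t/2$ works.

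Now suppose that $kL=O(b^2)$ along a subsequence. We claim that $T(Z)\le O_P(b)$. Let $\zeta=(1-2/\beta)/2$, and call an observation large if it exceeds $b'=bN^{-\zeta/\beta}$. This has probability $p=O(N^{\zeta-1})$, so $kp=O(N^{-\zeta})$. For a fixed integer $J>1/\zeta$, the probability that some window contains $J$ large observations is at most $N(kp)^J\to0$. The variables $Z_v\one\{Z_v\le b'\}$ have nonpositive mean and second moment at most one. By the one-sided Bernstein inequality, all their window sums are w.h.p.\ at most $C(\sqrt{kL}+b'L)=O(b)$. As $\max_vZ_v=O_P(b)$, the claim follows.

Choose a constant $R>0$ so that $q\ge1/2$ eventually for $t=Rb$. For $x\ge2Rb$, Chebyshev's inequality applied to one window containing $v$ gives $\P(T(Z^{v,x})<t)\le k/(Rb)^2\to0$. Hence $u(x)\le-1/2+o(1)$ for such $x$. But $N\,\P(Z_1\ge2Rb)$ is bounded away from zero, so \eqref{crit} fails. \qed

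\subsection{Additional results}\label{sec:additional}

\subsubsection{Proof of Lemma~\ref{lem:anti}}

The proof combines two devices from random graphs and percolation: sprinkling \citep{AKS} and differentiation of a product measure \citep{Rus}.

Choose $a<b$ such that $\rho=F_0((-\infty,a])\wedge F_0([b,\infty))>0$. Let $\Omega$ be the event that every interval $I$ of length at least $k$ contains at least $\rho|I|/2$ entries of $Z$ that are at most $a$. By Hoeffding's inequality, $\P(\Omega^c)\le N^2e^{-\rho^2k/2}\to0$.

For each power of two $m\in(k/2,K]$, define $A_m(c)$ and $\partial_m(c)$ using only the intervals of $\bbS$ with lengths in $[m,2m)$. Then $\partial(c)\subset\bigcup_m\partial_m(c)$. Fix $m$ and put
\[
p=\frac{8\,\delta(2m)}{\rho(b-a)m},
\]
which tends to zero uniformly in $m$. Form $Z'\ge Z$ by replacing each entry $Z_v\le a$, independently with probability $p$, by a draw from $F_0$ conditioned on $[b,\infty)$. The entries of $Z'$ are IID with density $1+pg$ with respect to $F_0$, where $g$ is a fixed mean-zero function with $|g|\le1/\rho$.

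On $\Omega\cap\{Z\in A_m(c-\delta)\}$, select an interval $I$ witnessing the second event. Given $Z$, the number of replaced entries in $I$ is binomial with mean at least $4\delta(2m)/(b-a)$. By Chebyshev's inequality it is at least half its mean, except with probability $C/\delta(2m)$. In that case $S_I$ increases by at least $2\delta(2m)$, and $Z'\in A_m(c+\delta)$. Since $A_m(c+\delta)$ is an increasing event,
\[
\P(\Omega,\ Z\in\partial_m(c))\le\P(Z'\in A_m(c+\delta))-\P(Z\in A_m(c+\delta))+C/\delta(2m).
\]

For $0\le s\le p$, let $\xi$ be IID with density $1+sg$. The function $g_s=g/(1+sg)$ is bounded by $2/\rho$, and $\E g_s(\xi_1)=0$. The derivative of $\P(\xi\in A_m(c+\delta))$ in $s$ is $\E[\one_{A_m(c+\delta)}(\xi)\sum_vg_s(\xi_v)]$. The event is $2m$-local. By Lemma~\ref{lem:pivot} and the maximal inequality for sub-Gaussian variables, the derivative is at most $C\sqrt{m\log(N/m)}$. Therefore
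\[
\P(\Omega,\ Z\in\partial_m(c))\le Cp\sqrt{m\log(N/m)}+\frac C{\delta(2m)}\le C\Big(\frac Lm\Big)^{1/4}+C\Big(\frac mN\Big)^{1/4}\sqrt{\log\frac Nm}.
\]
The sum over powers of two is $O\big((L/k)^{1/4}+(K/N)^{1/4}\sqrt{\log(N/K)}\big)$. This does not depend on $c$ and tends to zero. \qed

\subsubsection{Proof of Lemma~\ref{lem:short}}

We first record the classical moderate deviation lower bound, which needs only a finite variance.

\begin{lem}\label{lem:md}
Let $\lambda\to\infty$ and $k/\lambda\to\infty$. Uniformly over $\ell\ge k$ and $0\le y\le3\sqrt\lambda$,
\[
\P(Z_1+\dots+Z_\ell>y\sqrt\ell)\ge\exp\{-y^2/2-o(\lambda)\}.
\]
\end{lem}

\begin{proof}
Fix $R\ge1$, and split the sum into $n=\lceil\lambda/R\rceil$ pieces whose lengths $\ell_i$ differ by at most one. Let $y_i=y\sqrt{\ell_i/\ell}$, so that $y_i\le5\sqrt R$ and $\sum_iy_i^2=y^2$. The event occurs if each piece exceeds $y_i\sqrt{\ell_i}$. By the central limit theorem and the Mills ratio bound, each of these independent events eventually has probability at least $e^{-y_i^2/2}/(C\sqrt R)$, with $C$ absolute. Their product is at least $\exp\{-y^2/2-n\log(C\sqrt R)\}$. Now let $R\to\infty$.
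\end{proof}

Let $y_I=\min\{c_I^+/\sqrt{|I|},\,3\sqrt L\}$ and $\theta_I=y_I/\sqrt{|I|}$. Then $\theta_Ic_I\ge y_I^2$, and \eqref{mgf} gives $b_I\le\exp\{-y_I^2/2+o(L)\}$ uniformly in $I$. The intervals with $y_I=3\sqrt L$ contribute at most $N^{2-4.5+o(1)}$ in total. For the others, $c_I\le y_I\sqrt{|I|}$, so Lemma~\ref{lem:md} with $\lambda=L$ gives $b_I\le N^{o(1)}\,\P(S_I(Z)>c_I)$.

Group the short intervals by their length $\ell$ and by their left endpoint modulo $\ell$. There are at most $N^{0.2}$ groups, and the intervals in a group are disjoint. Within each group, independence gives $\prod_I\P(S_I(Z)\le c_I)\ge\eps$, and hence $\sum_I\P(S_I(Z)>c_I)\le\log(1/\eps)$. Summing over the groups completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Ajtai et~al.(1982)]{AKS} Ajtai, M., J. Koml\'os, and E. Szemer\'edi (1982). Largest random component of a $k$-cube. {\em Combinatorica} 2, 1--7.

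\bibitem[Arias-Castro et~al.(2018)]{ACTW} Arias-Castro, E., R.~M. Castro, E. T\'anczos, and M. Wang (2018). Distribution-free detection of structured anomalies: permutation and rank-based scans. {\em J. Amer. Statist. Assoc.} 113, 789--801. Numbering refers to arXiv:1508.03002.

\bibitem[Dobriban(2022)]{Dob} Dobriban, E. (2022). Consistency of invariance-based randomization tests. {\em Ann. Statist.} 50. arXiv:2104.12260.

\bibitem[D\"umbgen and Spokoiny(2001)]{DS} D\"umbgen, L. and V.~G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. {\em Ann. Statist.} 29, 124--152.

\bibitem[Friedgut(1999)]{Fri} Friedgut, E. (1999). Sharp thresholds of graph properties, and the $k$-SAT problem. With an appendix by J. Bourgain. {\em J. Amer. Math. Soc.} 12, 1017--1054.

\bibitem[Han and Niles-Weed(2024)]{HN} Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

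\bibitem[Hoeffding(1948)]{H48} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\em Ann. Math. Statist.} 19, 293--325.

\bibitem[Hoeffding(1952)]{H52} Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. {\em Ann. Math. Statist.} 23, 169--192.

\bibitem[Hoeffding(1963)]{H63} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\em J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Hu\v{s}kov\'a and Slab\'y(2001)]{HS} Hu\v{s}kov\'a, M. and A. Slab\'y (2001). Permutation tests for multiple changes. {\em Kybernetika} 37, 605--622.

\bibitem[Kim et~al.(2022)]{KBW} Kim, I., S. Balakrishnan, and L. Wasserman (2022). Minimax optimality of permutation tests. {\em Ann. Statist.} 50. arXiv:2003.13208.

\bibitem[Meinshausen et~al.(2011)]{MMB} Meinshausen, N., M.~H. Maathuis, and P. B\"uhlmann (2011). Asymptotic optimality of the Westfall--Young permutation procedure for multiple testing under dependence. {\em Ann. Statist.} 39, 3369--3391.

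\bibitem[Russo(1981)]{Rus} Russo, L. (1981). On the critical percolation probabilities. {\em Z. Wahrsch. Verw. Gebiete} 56, 229--237.

\bibitem[Walther(2010)]{W10} Walther, G. (2010). Optimal and fast detection of spatial clusters with scan statistics. {\em Ann. Statist.} 38, 1010--1033.

\bibitem[Walther and Perry(2022)]{WP} Walther, G. and A. Perry (2022). Calibrating the scan statistic: finite sample performance versus asymptotics. {\em J. R. Stat. Soc. Ser. B} 84. arXiv:2008.06136.

\end{thebibliography}

\end{document}
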